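# Rounding radius and the parallel complexity of norm minimization in relative scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient schemes in relative scale minimize a norm on an affine subspace of $R^n$ in a number of iterations governed by the radius $\beta$ of the best ellipsoidal rounding of this norm. We ask whether some norm with a large $\beta$ can be minimized quickly by other means. We prove that *every* norm with $\ln\beta\ge e^{C\sqrt{\ln\ln n}}\ln S\,\ln(gS)$ simulates all Boolean circuits of size $S$: the output of the circuit can be read from a $g$-approximation of the distance between an easily computed point and a fixed subspace. The reduction is non-uniform. Assume that general circuits cannot be flattened to polylogarithmic depth, and fix $\epsilon>0$. Then for no norm with $\ln\beta\ge\ln^\epsilon n$ can the factor $\beta^{1/\ln^\epsilon n}$ be guaranteed on all subspaces in polylogarithmic parallel time, whatever the preprocessing. In contrast, least squares gives the factor $2\beta$. The lower bound applies to every polyhedral norm with polynomially many facets, and to $l_p$-norms with $p$ as close to $2$ as $\ln^{\epsilon-1}n$.

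**Keywords:** Convex optimization, relative accuracy, ellipsoidal rounding, lower complexity bounds, parallel computation, Banach–Mazur distance.

## 1 Introduction

**Motivation.** Let $f$ be a norm on $R^n$, and let $L$ be a linear subspace. Consider the problem

$$\text{Find } f_L(c)=\min_x\{f(x):\ x\in c+L\}.\tag{1.1}$$

Nesterov [15, 16] solves such problems in two stages. The preliminary stage rounds the set $\partial f(0)$. That is, it finds a matrix $G\succ0$ with

$$\|x\|_G\le f(x)\le\beta\|x\|_G,\quad x\in R^n.\tag{1.2}$$

The second stage is a gradient scheme in the metric $G$. It reaches relative accuracy $\delta$ in a number of iterations polynomial in $\beta$ and $1/\delta$. We call the smallest possible $\beta$ in (1.2) the *rounding radius* $\beta(f)$. It is the Banach–Mazur distance to Euclidean space, and John's theorem gives $\beta(f)\le\sqrt n$.

Is this radius a feature of the method, or of the problem? Ellipsoids are only one kind of preconditioner. A particular norm could be far from all Euclidean norms and still have a structure which permits solving (1.1) in a few iterations, perhaps after a very expensive preliminary stage. There is a precedent. The packing problems of [15, Section 4] are treated there with a rounding of radius $O(\sqrt n)$, but for fixed $\delta$ they can be solved in polylogarithmic parallel time [10].

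We show that, under a complexity hypothesis, no norm has such a structure for all subspaces $L$. Our main theorem is an unconditional, non-uniform reduction. If

$$\ln\beta(f)\ \ge\ e^{C\sqrt{\ln\ln n}}\cdot\ln S\cdot\ln(gS),\tag{1.3}$$

where $C$ is an absolute constant, then the evaluation of any Boolean circuit of size $S$ reduces to approximating (1.1) within the factor $g$. The subspace $L$ depends on the circuit, and the input of the circuit affects only $c$. Nothing is assumed about $f$ apart from (1.3), in which the dimension enters only through a factor $(\ln n)^{o(1)}$.

Suppose now that general circuits cannot be flattened to polylogarithmic depth (hypothesis (H1) in Section 5), and that $\ln\beta(f)\ge\ln^\epsilon n$ for a fixed $\epsilon>0$. Then the best factor attainable in polylogarithmic parallel time lies between

$$\beta(f)^{1/\ln^\epsilon n}\quad\text{and}\quad2\beta(f).$$

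Under a stronger hypothesis (H2), we get an equivalence for norms with easily computed subgradients. A fixed relative accuracy is attainable in parallel time $\exp((\ln n)^{o(1)})$ if and only if $\beta(f)\le\exp((\ln n)^{o(1)})$.

Linear programming is P-complete [4], and so is its approximation [18]. The closest result to ours is by Kalai, Raz and Regev [8]. Using no-signaling proofs, they showed that approximation stays hard, under polylogarithmic-space reductions, when the polyhedron is fixed and preprocessed. These results construct special non-symmetric polyhedra. In our setting the convex body is symmetric, and it is given to us. Parallel lower bounds in non-Euclidean spaces are also known for black-box objectives [3, 14], but they do not apply when the objective is known. On the positive side, $l_p$-regression with $d$ variables and $p\ge2$ can be solved with $\tilde O_p(d^{(p-2)/(3p-2)})$ linear systems [7]. We are not aware of an earlier lower bound for (1.1) which covers arbitrary norms.

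**Contents.** In Section 2 we define the model and record the upper bounds provided by rounding. In Section 3 we encode a circuit by affine subspaces. This construction involves no norm, and it is almost tight for the Euclidean one, so that a very weak deviation from Euclidean geometry creates a gap. In Section 4 we find such a deviation in every norm with a large rounding radius, or in its dual. In Section 5 we prove the main theorem and derive its consequences.

**Notation.** We assume that $n\ge16$ and put $N=\lceil\log_2n\rceil$. We write $\|x\|_G=\langle Gx,x\rangle^{1/2}$, and $f_*$ for the norm dual to $f$. Coordinates are denoted by $x^{(i)}$ and basis vectors by $e_i$. By Auerbach's lemma, we can and do choose the basis so that

$$\|x\|_\infty\le f(x)\le\|x\|_1.\tag{1.4}$$

Then $f_*$ satisfies the same inequalities. In the expression $\mathbf E\|\sum\pm x_i\|$ the signs are independent and uniform. The field with two elements is $F$. All constants, including those in $O(\cdot)$, are absolute.

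Circuits are Boolean, with arbitrary gates of fan-in two. The size counts both inputs and gates. We denote by $\Delta(S)$ the least depth which suffices for every Boolean function having a circuit of size at most $S$. Recall that for numbers with $n^{O(1)}$ binary digits, a product, a comparison, and a sum of $n^{O(1)}$ terms can be computed in depth $O(\ln n)$ (see [20]).

## 2 Rounding radius and parallel time

Fix a sufficiently large absolute constant $C_0$. An integer vector is *short* if its entries have at most $n^{C_0}$ binary digits.

For $g\ge1$, let $\tau(f,g)$ be the least number with the following property. For every subspace $L$ spanned by short vectors and every $r\ge1$, there is a circuit of depth at most $\tau(f,g)$ which, given a short vector $c$, returns

$$0\ \text{ if } f_L(c)\le r,\qquad 1\ \text{ if } f_L(c)>gr.\tag{2.1}$$

The circuit may depend on $f$, $L$ and $r$ in any way. Thus, the preliminary stage is free and unrestricted. Suppose that a method approximates $f_L(c)$ within the factor $g$ in $k$ iterations of polylogarithmic depth, such as matrix products or solutions of linear systems in polynomial precision. Then $\tau(f,g)$ is at most $k$ times a power of $\ln n$.

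Let $\delta\in[\frac1n,1]$. A *$\delta$-oracle* for $f$ is a circuit which, given $x$, returns $d$ such that

$$f_*(d)\le1,\qquad f(x)\le(1+\tfrac\delta8)\langle d,x\rangle.$$

Here the entries of $x$ and $d$ are fixed-point numbers with at most $n^{C_0+1}$ digits. The next statement is the standard analysis in relative scale [16], written in our model.

**Theorem 1** *Let $\beta=\beta(f)$. Then $\tau(f,2\beta)=O(\ln n)$. If $f$ has a $\delta$-oracle of depth $\tau_0$, then*

$$\tau(f,1+\delta)=O\left(\beta^2\delta^{-2}(\tau_0+\ln n)\right).$$

**Proof:**

Take $G$ from (1.2). The function $Q(c)=\min\{\|x\|_G^2:x\in c+L\}$ is a fixed quadratic form. By (1.4), the entries of its matrix are at most one in absolute value. In the two cases of (2.1) we have $Q(c)\le r^2$ and $Q(c)>4r^2$. It suffices to compute $Q(c)$ with absolute error one, which takes depth $O(\ln n)$.

For the second statement we can assume that $r\le n2^{n^{C_0}}$, since otherwise the answer is always 0. Let $\theta=\delta/8$, and let $P$ be the $G$-orthogonal projector onto $L$. Define

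$$x_k=c-Pc-\frac{\theta r}{\beta^2}PG^{-1}\sum_{i<k}d_i\ \in\ c+L,\qquad0\le k\le\beta^2/\theta^2.$$

Here $d_k$ is the answer of the oracle at a rounded point $\tilde x_k$ with $\|\tilde x_k-x_k\|_1\le\theta$. By (1.2) and (1.4), the entries of $P$ and $G^{-1}$ are bounded by $n^{O(1)}$. Hence each step takes depth $\tau_0+O(\ln n)$. We return 0 if and only if $\langle d_k,\tilde x_k\rangle\le(1+2\theta)r$ for some $k$.

If this test succeeds, then $f_L(c)\le f(x_k)\le(1+\theta)(1+2\theta)r+\theta r\le(1+\delta)r$. Conversely, let $x^*\in c+L$ and $f(x^*)\le r$. If the test fails at step $k$, then $\langle d_k,x_k-x^*\rangle>\theta r$. Since $\|G^{-1}d_k\|_G\le\beta$, we get

$$\|x_{k+1}-x^*\|_G^2\le\|x_k-x^*\|_G^2-\theta^2r^2/\beta^2.$$

As $\|x_0-x^*\|_G\le\|x^*\|_G\le r$, the test cannot fail at all steps. $\square$

## 3 Encoding a circuit by affine subspaces

In this section we fix integers $S\ge2$ and $w\ge1$, and put $h=\lceil\log_2(S+1)\rceil$. We follow a computation through short fingerprints of its memory. This idea comes from interactive proofs (see, for example, [6]). Our fingerprint is a linear analogue of Merkle's hash tree [13].

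### 3.1 Fingerprints

By Behrend's theorem [1], there is a set $A$ of $w$ positive integers, with $\max A\le w\,e^{C_1\sqrt{\ln w}}$, in which $a+a'=2a''$ implies $a=a'=a''$. Put $W=2\max A$. Then

$$2\le W\le w\cdot\omega(w),\qquad\omega(w)\stackrel{\rm def}{=}\left\lceil2e^{C_1\sqrt{\ln w}}\right\rceil.\tag{3.1}$$

We index the coordinates of $F^W$ by residues modulo $W$, and define a bilinear operation on this space:

$$(\rho*H)^{(i)}=\sum_{a\in A}\rho^{(i+a)}H^{(i-a)}.$$

The next lemma is the induced matching property of the Ruzsa–Szemerédi construction [17].

**Lemma 1** *Let $k$ be a residue, $\eta\in F^A$, and $\hat\eta=\sum_{a\in A}\eta^{(a)}e_{k+2a}$. Then*

$$(\hat\eta*H)^{(k+a)}=\eta^{(a)}H^{(k)}\quad\text{for all }a\in A,\ H\in F^W.$$

**Proof:**

The left-hand side is $\sum_{a'\in A}\hat\eta^{(k+a+a')}H^{(k+a-a')}$. A nonzero term requires $a+a'\equiv2a''\pmod W$ for some $a''\in A$. Both sides belong to $[2,W]$, so they are equal as integers. Hence $a=a'=a''$. $\square$

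Consider a memory with $2^h$ binary cells, placed at the leaves of a complete binary tree of depth $h$. The children of a node $\nu$ are $\nu0$ and $\nu1$. A *key* $\rho$ consists of vectors $\rho_{j,i}\in F^W$, where $0\le j<h$ and $i\in\{0,1\}$. For a memory state $s\in F^{2^h}$, define $H_\nu=H_\nu(\rho,s)\in F^W$ by

$$H_\nu=\begin{cases}s^{(\nu)}e_0,&\text{if $\nu$ is a leaf},\\ \rho_{j,0}*H_{\nu0}+\rho_{j,1}*H_{\nu1},&\text{if $\nu$ has depth }j<h.\end{cases}\tag{3.2}$$

A *position* is a pair $(\nu,k)$ of a node and a residue. Let $U$ be a set of positions, which we call *open*. A *seed* for $U$ is a pair $\sigma=(\rho,\xi)$ with $\xi\in F^U$. Denote the set of seeds by $\Sigma_U$. Each seed defines a linear function of the state:

$$\ell_\sigma(s)=\sum_{(\nu,k)\in U}\xi^{(\nu,k)}H_\nu^{(k)}(\rho,s)\ \in F.$$

The *fingerprint* of $s$ is the real vector $\psi_U(s)\in R^{\Sigma_U}$ with entries $(-1)^{\ell_\sigma(s)}$. We treat vectors in $R^{\Sigma_U}$ as functions of $\sigma$, and use the normalized inner product $[y,y']=\mathbf E_\sigma\,y(\sigma)y'(\sigma)$.

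We will always have $|U|\le(2h+1)W$. Therefore

$$|\Sigma_U|\ \text{ divides }\ 2^{5hW}.\tag{3.3}$$

Note that the length of a seed is almost linear in $w$. This is the reason for the weak dependence on $n$ in (1.3).

### 3.2 Links

We need three kinds of *moves* $(U,s)\to(U',s')$.

- **Opening.** Add to $U$ one position $(\nu',k)$, provided that all $W$ positions of the parent of $\nu'$ are open. The state is unchanged.
- **Closing.** This is the inverse of an opening.
- **Instruction.** Set $s'=s+\gamma(s^{(i_1)},s^{(i_2)})\,e_{i_3}$, where $\gamma:F^2\to F$ and $i_1,i_2,i_3$ are cells with $i_3\notin\{i_1,i_2\}$. The positions $(i_1,0)$ and $(i_2,0)$ must be open, and $U'=U$.

**Lemma 2** *For each move there is a system of linear forms in $(y,y')\in R^{\Sigma_U}\times R^{\Sigma_{U'}}$, called its link, which does not depend on $s$. The forms are grouped in $\max\{|\Sigma_U|,|\Sigma_{U'}|\}$ blocks of at most $2^{2w+1}$ forms each. For every state $s$ the following holds.*

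*(a) At the point $(\psi_U(s),\psi_{U'}(s'))$, all forms are at most $2^{1-w}$ in absolute value.*

*(b) One can choose one form and one sign in each block so that the average of the chosen signed forms is identically equal to*

$$[\psi_U(s),y]-[\psi_{U'}(s'),y'].$$

**Proof:**

Consider first the opening of $(\nu',k)$, where $\nu'=\nu i$ and $\nu$ has depth $j$. The seeds for $U'$ are the pairs $(\sigma,\zeta)$ with $\sigma\in\Sigma_U$ and $\zeta\in F$. For $\alpha,\eta\in F^A$, let $\sigma_{\alpha\eta}$ be obtained from $\sigma$ by adding $\alpha^{(a)}$ to $\xi^{(\nu,k+a)}$ for each $a\in A$, and adding $\hat\eta$ to $\rho_{j,i}$.

Fix $\sigma$ and $s$. The vector $H_{\nu'}$ does not depend on $\rho_{j,i}$. Hence the bit $b_0=H_{\nu'}^{(k)}$ is the same for all seeds $\sigma_{\alpha\eta}$. By (3.2), the vector $H$ at every node is an affine function of $\rho_{j,i}$. Thus,

$$\ell_{\sigma_{0\eta}}(s)=\ell_\sigma(s)+\langle\eta,q_0\rangle$$

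for some $q_0\in F^A$. Let $p_0^{(a)}$ be the value of $H_\nu^{(k+a)}$ for the seed $\sigma$. By Lemma 1, the change of the key turns it into $p_0^{(a)}+\eta^{(a)}b_0$. Therefore

$$\begin{aligned}\ell_{\sigma_{\alpha\eta}}(s)&=\ell_\sigma(s)+\langle\alpha,p_0\rangle+\langle\eta,q_0\rangle+b_0\langle\alpha,\eta\rangle,\\ \ell_{(\sigma_{\alpha\eta},\zeta)}(s)&=\ell_{\sigma_{\alpha\eta}}(s)+\zeta b_0.\end{aligned}\tag{3.4}$$

The link has one block for each $(\sigma,\zeta)$. For each $(p,q,b)\in F^A\times F^A\times F$, this block contains the form

$$\mathbf E_{\alpha,\eta}\,(-1)^{\langle\alpha,p\rangle+\langle\eta,q\rangle+b\langle\alpha,\eta\rangle}\left(y(\sigma_{\alpha\eta})-(-1)^{\zeta b}\,y'(\sigma_{\alpha\eta},\zeta)\right).$$

By (3.4), its value at the fingerprints of $s$ is

$$(-1)^{\ell_\sigma(s)}\left(1-(-1)^{\zeta(b+b_0)}\right)\mathbf E_{\alpha,\eta}\,(-1)^{\langle\alpha,p+p_0\rangle+\langle\eta,q+q_0\rangle+(b+b_0)\langle\alpha,\eta\rangle}.$$

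If $b=b_0$, this is zero. If $b\ne b_0$, the average over $\alpha$ vanishes unless $\eta=p+p_0$, so the expectation is $\pm2^{-w}$. This proves (a).

For (b), choose the form with the label $(p_0,q_0,b_0)$ and the sign $(-1)^{\ell_\sigma(s)}$. By (3.4), the signed form is

$$\mathbf E_{\alpha,\eta}\left((-1)^{\ell_{\sigma_{\alpha\eta}}(s)}y(\sigma_{\alpha\eta})-(-1)^{\ell_{(\sigma_{\alpha\eta},\zeta)}(s)}y'(\sigma_{\alpha\eta},\zeta)\right).$$

For fixed $\alpha$ and $\eta$, the map $\sigma\mapsto\sigma_{\alpha\eta}$ is a bijection. Averaging over $(\sigma,\zeta)$ gives (b).

For a closing, we use the same forms with $y$ and $y'$ interchanged, and choose the opposite signs.

Finally, consider an instruction. For $\alpha\in F^2$, let $\sigma_\alpha$ be obtained by adding $\alpha^{(1)}$ to $\xi^{(i_1,0)}$ and $\alpha^{(2)}$ to $\xi^{(i_2,0)}$. Put $p_0=(s^{(i_1)},s^{(i_2)})$. Since $i_3\notin\{i_1,i_2\}$, we have

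$$\ell_{\sigma_\alpha}(s)=\ell_\sigma(s)+\langle\alpha,p_0\rangle,\qquad\ell_{\sigma_\alpha}(s')=\ell_{\sigma_\alpha}(s)+\gamma(p_0)\ell_\sigma(e_{i_3}).$$

The link has one block for each $\sigma$, with the four forms

$$\mathbf E_\alpha\,(-1)^{\langle\alpha,p\rangle}\left(y(\sigma_\alpha)-(-1)^{\gamma(p)\ell_\sigma(e_{i_3})}y'(\sigma_\alpha)\right),\quad p\in F^2.$$

All of them vanish at the fingerprints. Indeed, for $p=p_0$ the difference is zero, and for $p\ne p_0$ the average over $\alpha$ is zero. Choosing $p=p_0$ and the sign $(-1)^{\ell_\sigma(s)}$, we get (b) as before. $\square$

### 3.3 Two families of affine subspaces

A family of affine subspaces of $R^M$, indexed by binary vectors $u$, is called *simple* if it has the form

$$c(u)+L,\qquad c(u)=\sum_{i=1}^M(-1)^{\langle\pi_i,u\rangle}c_i.\tag{3.5}$$

Here the binary vectors $\pi_i$, the vectors $c_i$ and the subspace $L$ do not depend on $u$. Moreover, the vectors $c_i$ and a basis of $L$ must be rational, of bit length $M^{O(1)}$.

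**Theorem 2** *Let $\Phi$ be a circuit of size at most $S$, and let $D=4^{w+1}$. There is a positive integer $J\le10ShW$ with the following property. Let $K$ be any positive multiple of $J2^{5hW}$, and put*

$$M=KD,\qquad\mu=4J/\sqrt D.$$

*Then there are simple families $\mathcal P(u)$, $\mathcal Q(u)$ in $R^M$ and vectors $z(u),\lambda(u)\in R^M$ such that for every input $u$:*

1. *$\|z(u)\|_\infty\le\mu$. The vector $\lambda(u)$ has $K$ entries equal to $\pm1$, and its other entries are zero.*
2. *If $\Phi(u)=0$, then $z(u)\in\mathcal P(u)$ and $\lambda(u)\in\mathcal Q(u)$.*
3. *If $\Phi(u)=1$, then $\langle\lambda(u),z\rangle=K$ for all $z\in\mathcal P(u)$, and $\langle\lambda,z(u)\rangle=K$ for all $\lambda\in\mathcal Q(u)$.*

**Proof:**

Allocate one cell to each input and each gate, and one more cell $o$. The initial state $s_0$ contains $u$ in the input cells and zeros elsewhere. Following Bennett [2], we add the value of each gate to its cell in topological order, add the output to the cell $o$, and then repeat the gate instructions in reverse order. After at most $2S-1$ instructions the state is $s_0+\Phi(u)e_o$.

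Initially, only the positions of the root are open. Before each instruction we open, from the top down, all positions on the paths to its two arguments. After the instruction we close them in reverse order. At the very end we open the path to $o$. This gives a sequence $(U_i,s_i)$, $i=0,\dots,J$, with

$$J\le(2S-1)(4hW+1)+hW\le10ShW.$$

The sets $U_i$ and the links do not depend on $u$. Since $(o,0)\in U_J$, the bit $\ell_\sigma(e_o)$ is uniformly distributed for $\sigma\in\Sigma_{U_J}$. Hence

$$[\psi_{U_J}(s_J),\psi_{U_J}(s_0)]=1-\Phi(u).\tag{3.6}$$

Introduce the variables $y=(y_0,\dots,y_J)$ with $y_i\in R^{\Sigma_{U_i}}$, and form a matrix $B$ as follows. Apply the $i$th link to $(y_{i-1},y_i)$ and multiply its forms by $J$. Repeat all its blocks equally often, so that their number becomes $K/J$. This is possible by (3.3). We now have $K$ blocks in total.

Next, for each scalar variable add a row equal to $\mu$ times this variable. There are at most $(J+1)2^{5hW}\le2K$ such rows, and we put at most two of them in each block. Finally, pad each block with zero rows to the size $D$. The matrix $B$ has $M$ rows and full column rank. Its entries are rational, of bit length $O(\ln M)$.

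Let $y(u)=(\psi_{U_i}(s_i))_{i=0}^J$ and $z(u)=By(u)$. By Lemma 2(a), $\|z(u)\|_\infty\le J2^{1-w}=\mu$. Let $\lambda(u)$ contain the signs chosen in Lemma 2(b), one in each block. The sum over the links telescopes:

$$\langle\lambda(u),By\rangle=K\big([\psi_{U_0}(s_0),y_0]-[\psi_{U_J}(s_J),y_J]\big)\quad\text{for all }y.\tag{3.7}$$

Define

$$\begin{aligned}\mathcal P(u)&=\{By:\ y_0=\psi_{U_0}(s_0),\ y_J=\psi_{U_J}(s_0)\},\\ \mathcal Q(u)&=\{\lambda:\ \langle\lambda,By\rangle=K\big([\psi_{U_0}(s_0),y_0]-[\psi_{U_J}(s_0),y_J]\big)\ \text{ for all }y\}.\end{aligned}$$

These definitions depend on $u$ only through two fingerprints of $s_0$. They have at most $M$ entries in total, each of the form $(-1)^{\langle\pi,u\rangle}$. Hence $\mathcal P$ is simple. The second set is given by a system $B^T\lambda=d(u)$, in which $d(u)$ is linear in these entries. This system has the solution $B(B^TB)^{-1}d(u)$. By Cramer's rule, $\mathcal Q$ is simple too.

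If $\Phi(u)=0$, then $s_J=s_0$, and statement 2 follows from the definitions and (3.7). Let $\Phi(u)=1$. The first part of statement 3 follows from (3.7) and (3.6). For the second part, put $y=y(u)$ in the definition of $\mathcal Q(u)$ and use (3.6). $\square$

For the Euclidean norm, the distance from the origin to $\mathcal P(u)$ is at most $4J\sqrt K$ if $\Phi(u)=0$, and at least $\sqrt K$ if $\Phi(u)=1$. These bounds miss a gap only by the factor $4J$. This factor is polynomial in $w$, while the ratio $D=M/K$ is exponential in $w$.

## 4 Norms with a large rounding radius

We use two known facts from the local theory of normed spaces. In both, $c_1>0$ is an absolute constant.

**Fact 1** *For one of the norms $f$ and $f_*$, denoted by $\|\cdot\|$, there are vectors $x_1,\dots,x_n$ such that*

$$\sum_{i=1}^n\|x_i\|^2=1,\qquad\mathbf E\Big\|\sum_{i=1}^n\pm x_i\Big\|\ge c_1\sqrt{\beta(f)}.$$

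Indeed, by Kwapień's theorem [9], $\beta(f)$ is at most the product of the type 2 and cotype 2 constants of $f$. The latter is at most the type 2 constant of $f_*$. By a theorem of Tomczak-Jaegermann, the type 2 constant in dimension $n$ is attained on $n$ vectors up to an absolute factor. Kahane's inequality replaces the second moment by the first. All these results can be found in [19].

The second fact is a sharp form of Elton's theorem [5], due to Mendelson and Vershynin [12].

**Fact 2** *Let $x_1,\dots,x_k$ belong to the unit ball of a real normed space, and let $\mathbf E\|\sum\pm x_i\|\ge\theta k$ with $\theta>0$. Then there are $t\in[c_1\theta,1]$ and $I\subseteq\{1,\dots,k\}$ such that*

$$\Big\|\sum_{i\in I}\lambda^{(i)}x_i\Big\|\ge t\|\lambda\|_1\quad\forall\lambda\in R^I,\qquad t\sqrt{|I|}\ge\frac{c_1\theta\sqrt k}{\ln^{1.6}(2/t)}.$$

From now on, $\|\cdot\|$ is the norm given by Fact 1. For real $k\ge1$, define

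$$T(k)=\max\Big\{\frac1{\sqrt l}\,\mathbf E\Big\|\sum_{i=1}^l\pm x_i\Big\|:\ 1\le l\le k,\ \|x_i\|\le1\Big\}.$$

This function is nondecreasing, and $1\le T(k)\le\sqrt k$. We look for a short range of $k$ on which it grows substantially.

**Lemma 3** *There is an absolute constant $C_2$ with the following property. Let $\kappa\ge2$ be an integer, $\Lambda\ge N$, and*

$$\ln\beta(f)\ge C_2\,\kappa\ln N\ln\Lambda.\tag{4.1}$$

*Then there are integers $w\in[1,N]$ and $M'\ge2^{\kappa w}$, a number $t\in(0,1]$, and vectors $x_1,\dots,x_{M'}$ with $\|x_i\|\le1$, such that*

$$\Big\|\sum_{i=1}^{M'}\lambda^{(i)}x_i\Big\|\ge t\|\lambda\|_1\quad\forall\lambda\in R^{M'},\qquad t\sqrt{M'}\ge\Lambda\,T(4^{-w}M').\tag{4.2}$$

**Proof:**

Take the vectors from Fact 1. For each $j=1,\dots,N$, at most $4^j$ of them have norms in $(2^{-j},2^{1-j}]$. This group contributes at most $2T(2^N)$ to the expectation. The norms of the remaining vectors sum to at most one. Therefore

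$$c_1\sqrt{\beta(f)}\le(2N+1)\,T(2^N).\tag{4.3}$$

Next, let $j\le N$, and apply Fact 2 to a system of $k\le2^j$ vectors on which $T(2^j)$ is attained. Here $\theta=T(2^j)/\sqrt k\ge2^{-N/2}$, so $\ln(2/t)=O(N)$. We obtain $M'\le2^j$ vectors which satisfy the first inequality in (4.2), with

$$t\sqrt{M'}\ge\frac{T(2^j)}{C_3N^2}\tag{4.4}$$

for an absolute constant $C_3\ge1$. It remains to choose $j$.

Put $\Lambda'=C_3N^2\Lambda$, and note that $\ln\Lambda'=O(\ln\Lambda)$. Consider the sequence

$$j_0=N,\qquad w_i=\left\lfloor\frac{j_i}{\kappa+2}\right\rfloor,\qquad j_{i+1}=j_i-2w_i,$$

which stops when $w_i=0$. As long as $w_i\ge1$, we have

$$1\le\kappa w_i\le j_{i+1}\le\left(1-\tfrac1{\kappa+2}\right)j_i.$$

Hence the sequence makes at most $(\kappa+2)\ln N$ steps, and its last term is less than $\kappa+2$. If $T(2^{j_i})\le\Lambda'\,T(2^{j_{i+1}})$ at all steps, then

$$T(2^N)\le2^{(\kappa+2)/2}(\Lambda')^{(\kappa+2)\ln N}.$$

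For $C_2$ large enough, this contradicts (4.1) and (4.3).

Thus, for some $j=j_i$ and $w=w_i\ge1$ we have $T(2^j)>\Lambda'\,T(2^{j-2w})$. For this $j$, inequality (4.4) gives

$$t\sqrt{M'}>\Lambda\,T(2^{j-2w}).\tag{4.5}$$

The first inequality in (4.2) implies $T(M')\ge t\sqrt{M'}$. Since $T$ is nondecreasing, we conclude that $M'>2^{j-2w}\ge2^{\kappa w}$. Finally, $1\le4^{-w}M'\le2^{j-2w}$, so (4.5) gives the second inequality in (4.2). $\square$

## 5 Lower complexity bound for an arbitrary norm

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $f$ be any norm on $R^n$, normalized by (1.4). Let $g\ge1$ and an integer $S\ge2$ satisfy*

$$\ln\beta(f)\ge e^{C\sqrt{\ln\ln n}}\cdot\ln S\cdot\ln(gS).\tag{5.1}$$

*Then for every circuit $\Phi$ of size at most $S$ there are a subspace $L$ spanned by short vectors, a number $r\ge1$, and short vectors $c(u)$, computable from $u$ in depth $C\ln n$, such that*

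$$\Phi(u)=0\ \Rightarrow\ f_L(c(u))\le r,\qquad\Phi(u)=1\ \Rightarrow\ f_L(c(u))>gr.$$

*Consequently,*

$$\tau(f,g)\ge\Delta(S)-C\ln n.\tag{5.2}$$

**Proof:**

Let $h=\lceil\log_2(S+1)\rceil$ and $\omega=\omega(N)$. Put

$$\kappa=8h\omega+4,\qquad\Lambda=500\,gS^{3/2}h\omega N.$$

Then $\kappa\ln N\ln\Lambda=O(\omega\ln^2N\cdot\ln S\cdot\ln(gS))$, and $\omega\ln^2N=e^{O(\sqrt{\ln\ln n})}$. Hence (5.1) implies (4.1) for $C$ large enough. Take $w$, $M'$, $t$ and the vectors $x_i$ from Lemma 3. These vectors are linearly independent, so $M'\le n$. By (4.2), $t\ge n^{-1/2}$.

We apply Theorem 2 with this $w$. Since $h\ge2$ and $W\ge2$, we have $\log_2J\le4+h+\log_2(hW)\le3hW$. In view of (3.1),

$$J2^{5hW}D\le2^{8hW+2w+2}\le2^{\kappa w}\le M'.$$

Let $K$ be the largest multiple of $J2^{5hW}$ with $M=KD\le M'$. Then $M\ge M'/2$ and $K\le4^{-w}M'$. We keep only the first $M$ vectors. By (4.2),

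$$t\sqrt M\ge\frac{\Lambda}{\sqrt2}\,T(K).\tag{5.3}$$

Let us multiply the vectors $x_i$ by independent random signs. For a fixed input $u$, the quantity $\|\sum_i\pm\lambda^{(i)}(u)x_i\|$ depends on $K$ signs, and its mean is at most $\sqrt K\,T(K)$. A change of one sign changes it by at most 2. By the bounded differences inequality [11], it exceeds its mean by more than $\sqrt{2KS}$ with probability at most $e^{-S}$. There are at most $2^S$ inputs. Hence we can fix the signs so that this quantity is at most $3\sqrt{SK}\,T(K)$ for all $u$.

Now round the entries of the signed vectors to multiples of $n^{-3}$, and let $V$ be the $n\times M$ matrix with the resulting columns. By (1.4), each column moves by at most $n^{-2}\le t/2$ in norm, and the entries of $V$ have bit length $O(\ln n)$. Thus, for all $\lambda\in R^M$ and all $u$,

$$\|V\lambda\|\ge\frac t2\|\lambda\|_1,\qquad\|V\lambda(u)\|\le R\stackrel{\rm def}{=}4\sqrt{SK}\,T(K).\tag{5.4}$$

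Since $J\le10Sh\omega N$, inequality (5.3) gives

$$\frac{tK}{2\mu R}=\frac{t\sqrt M}{32J\sqrt S\,T(K)}\ge\frac{\Lambda}{32\sqrt2\,J\sqrt S}>g.\tag{5.5}$$

Assume first that $\|\cdot\|=f$. Consider the affine subspaces $V\mathcal Q(u)$, and put $r=R$. If $\Phi(u)=0$, the subspace contains the point $V\lambda(u)$, whose norm is at most $r$. If $\Phi(u)=1$, every $\lambda\in\mathcal Q(u)$ satisfies $K=\langle\lambda,z(u)\rangle\le\mu\|\lambda\|_1$. By (5.4) and (5.5),

$$f(V\lambda)\ge\frac{tK}{2\mu}>gr.$$

Assume now that $\|\cdot\|=f_*$. Consider the affine subspaces $\{x:V^Tx\in\mathcal P(u)\}$, and put $r=2\mu/t$. They are nonempty because $V^T$ is surjective. By (5.4), the linear function $V\lambda\mapsto\langle\lambda,z(u)\rangle$ has norm at most $r$ on the range of $V$. The Hahn–Banach theorem gives a point $x$ with $V^Tx=z(u)$ and $f(x)\le r$. If $\Phi(u)=0$, this point is feasible. If $\Phi(u)=1$, every feasible $x$ satisfies

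$$K=\langle V\lambda(u),x\rangle\le Rf(x),$$

so $f(x)\ge K/R>gr$ by (5.5).

In both cases $V$ has full column rank, so by Cramer's rule we have obtained a simple family in $R^n$. Multiply this family and $r$ by $n$ times a common denominator of the data. Then $r\ge1$. For $C_0$ large enough, all vectors $c(u)$ are short and $L$ has a short basis. By (3.5), the computation of $c(u)$ requires at most $n$ parities of at most $S\le n$ bits, followed by a summation. This takes depth $O(\ln n)$.

Composing this computation with a circuit for (2.1), we compute $\Phi$ in depth $\tau(f,g)+O(\ln n)$. Since $\Phi$ was arbitrary, (5.2) follows. $\square$

Theorem 3 is unconditional. To turn it into a numerical lower bound, we need an assumption on $\Delta$. We use one of the following.

**(H1)** For every $k$, we have $\Delta(S)\ge\ln^kS$ for all sufficiently large $S$.

**(H2)** For some $\theta>0$, we have $\Delta(S)\ge\exp(\ln^\theta S)$ for all sufficiently large $S$.

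Both are unproved, non-uniform strengthenings of the conjecture $\mathrm P\ne\mathrm{NC}$, and (H2) implies (H1).

**Corollary 1** *Assume (H1), and fix $\epsilon\in(0,1)$ and $k\ge1$. For all sufficiently large $n$, every norm $f$ on $R^n$ with $\ln\beta(f)\ge\ln^\epsilon n$ satisfies*

$$\tau(f,g)>\ln^kn\quad\text{for all }\ 1\le g\le\beta(f)^{1/\ln^\epsilon n}.$$

**Proof:**

Take $S=\lfloor\exp(\ln^{\epsilon/4}n)\rfloor$. Then

$$\ln S\cdot\ln(gS)\le\ln^{\epsilon/4}n\cdot\left(\frac{\ln\beta(f)}{\ln^\epsilon n}+\ln^{\epsilon/4}n\right)\le\frac{2\ln\beta(f)}{\ln^{\epsilon/2}n}.$$

Thus, (5.1) holds for large $n$. By (H1), $\Delta(S)$ grows faster than every power of $\ln n$. It remains to apply (5.2). $\square$

In particular, let $\ln\beta(f_n)=(\ln n)^{a+o(1)}$ with $0<a\le1$, and assume (H1). Then the factor $\exp(\ln^bn)$ is attainable in polylogarithmic depth for all $b>a$, and for no $b<a$.

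Let us call a sequence *moderate* if, for every $\epsilon>0$, it is at most $\exp(\ln^\epsilon n)$ for all sufficiently large $n$.

**Corollary 2** *Assume (H2), and fix $\delta\in(0,1]$. Let $f_n$ be norms on $R^n$ which have $\delta$-oracles of moderate depth. Then $\tau(f_n,1+\delta)$ is moderate if and only if $\beta(f_n)$ is moderate.*

**Proof:**

If $\beta(f_n)$ is moderate, apply Theorem 1. Otherwise, $\ln\beta(f_n)\ge\ln^\epsilon n$ for some $\epsilon\in(0,1)$ and infinitely many $n$. For these $n$ we have $1+\delta<e\le\beta(f_n)^{1/\ln^\epsilon n}$. Take $S$ as in the proof of Corollary 1. By (5.2) and (H2), we get $\tau(f_n,1+\delta)>\exp(\ln^{\theta\epsilon/5}n)$ for infinitely many $n$. $\square$

Let us give two examples.

**Example 1** Consider the objective function of [15, Section 3]:

$$f(x)=\max_{1\le i\le m}|\langle a_i,x\rangle|,$$

where the vectors $a_i$ span $R^n$. If (1.2) holds, then $\|G^{-1}a_i\|_G\le\beta$ for all $i$. Let $x$ have independent coordinates $\pm1$ in a $G$-orthonormal basis. The standard bound for the maximum of subgaussian variables gives

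$$\sqrt n\le\mathbf Ef(x)\le\beta\sqrt{2\ln(2m)}.$$

Hence $\beta(f)\ge n^{1/5}$ if $m\le2^{\sqrt n}$ and $n$ is large. Assume (H1), and apply Corollary 1 with $\epsilon/2$ in place of $\epsilon$. For *every* choice of the vectors $a_i$, we obtain a subspace on which the factor $\exp(\ln^{1-\epsilon}n)$ is not attainable in polylogarithmic depth. Thus, no structure of the matrix $(a_1,\dots,a_m)$ makes this norm easy on all subspaces. $\square$

**Example 2** Let $f(x)=\|x\|_p$, where $p$ may depend on $n$. Then $\ln\beta(f)=|\frac12-\frac1p|\ln n$. Fix $\delta\in(0,1]$. If

$$|p-2|=O\left(\frac{\ln\ln n}{\ln n}\right),$$

the scheme of Theorem 1 reaches accuracy $\delta$ in a polylogarithmic number of steps. Suppose instead that $|p-2|\ge\ln^{\epsilon-1}n$ for some fixed $\epsilon\in(0,1)$. Then $\ln\beta(f)\ge\ln^{\epsilon/2}n$ for large $n$, and under (H1) polylogarithmic depth is impossible. The transition therefore occurs at $|p-2|=(\ln n)^{-1+o(1)}$. $\square$

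Note that the freedom to choose $L$ in Theorem 3 is essential. On a hyperplane, the minimum of any $l_p$-norm is given by a formula. Note also that our proof establishes only the existence of the matrix $V$, which is why the reduction is non-uniform. Finally, the two bounds on the approximation factor do not meet. We do not know whether the factor $\beta(f)^{1/\ln^\epsilon n}$ in Corollary 1 can be raised to a fixed power of $\beta(f)$.
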